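# An exact likelihood ratio for limited Monte Carlo data with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the predictions of a counting experiment come from a finite weighted Monte Carlo sample, the Poisson likelihood has to be modified. For equal weights the main proposals share one likelihood ratio, and this ratio is exact: it is nonnegative and has mean one at the true parameter. We ask whether it has an exact extension to unequal weights, and construct one in closed form. We assume a Poisson distributed number of simulated events, known bounds on the weights, and a re-weighting that does not flip their signs. The new ratio is exact for every such weight distribution and gives confidence regions with guaranteed coverage at any simulated livetime. For large counts in a fixed number of bins, and under an interior-solution condition, it approaches Chirkin's ratio times an explicit correlation coefficient. We prove that this coefficient is optimal in a local minimax sense. The same construction compares two values of a bounded mean at fixed sample size, under the same interior condition, without the usual loss of ½ ln n. Finally, for nonnegative weights, a single pseudo event makes the Poisson-gamma mixture likelihood safe. With probability 1 − α it stays above α times the infinite-statistics likelihood at all livetimes simultaneously.

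## 1 Introduction

Binned analyses in particle physics compare observed counts $k_j$ with expectation values $\lambda_j(\theta)$ through the Poisson likelihood

$$L_{\rm P}(\theta)=\prod_{\text{bins } j}\frac{e^{-\lambda_j(\theta)}\lambda_j(\theta)^{k_j}}{k_j!}.\tag{1}$$

Usually $\lambda_j(\theta)$ is known only through the weights of finitely many Monte Carlo (**MC**) events. Either one MC sample is re-weighted for each $\theta$, or a new sample is simulated for each $\theta$.

Glüsenkamp [1] compared the modifications of eq. (1) that account for the finite sample. He observed that for equal weights the Frequentist and probabilistic formulas depend on $\theta$ in the same way. For unequal weights they differ. In his toy studies, no formula based on the sampled weights gave a trustworthy likelihood ratio at all livetimes.

The agreement for equal weights has a simple cause: the common ratio is a ratio of two true conditional probabilities. We ask whether its main consequence can be kept for unequal weights. Call a nonnegative statistic **exact** for $\theta$ if its mean is one whenever $\theta$ is true, whatever the weight distribution. Call it **valid** if that mean is at most one. In statistics, valid statistics are known as e-values [2]. Both properties survive multiplication over independent bins, so no error accumulates as bins are added.

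*Is there an exact ratio for unequal weights that reduces to the common ratio for equal weights, and that is as strong as possible when counts are large?*

We show that there is, if bounds on the weights are known. Section 2 reviews earlier approaches and section 3 treats equal weights. Section 4 constructs the ratio, and section 5 determines its large-count limit and proves its optimality. Section 6 applies the method to the Poisson-gamma mixture, for both re-weighting and re-simulation. The longer derivations are in the appendices.

## 2 Previous likelihood approaches

### 2.1 Statistics of weighted Monte Carlo

Fix a bin. Its $N$ MC events form a Poisson process with unknown finite intensity $\nu$, and different bins are independent. This holds exactly if the number of generated events in each dataset is drawn from a Poisson distribution. An event $x$ has weight $w(x;\theta)$, and $\lambda(\theta)=\int w\,d\nu$. The data count $k$ is an independent Poisson variable with mean $\lambda$. We say that $\theta$ is true if $\lambda=\lambda(\theta)$ in every bin.

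Let $\xi$ be the pooled sample of the $N$ MC events and $k$ copies of a point $d$ that stands for a data event. It is a Poisson process with intensity $\mu=\nu+\lambda\delta_d$. Give each MC event the mark $a=w$ and each data event the mark $a=-1$. Then

$$\int a\,d\mu=\lambda(\theta)-\lambda.\tag{2}$$

A prime always denotes the same quantity at a second parameter $\theta'$. We make two assumptions throughout.

- **(A)** The weights satisfy $-W_-\le w\le W$, where $W>0$ and $W_-\ge1$ are fixed before sampling. The bounds may depend on the bin and on $\theta$. For nonnegative weights we take $W_-=1$.
- **(B)** Re-weighting does not flip signs: $w(x)\,w'(x)\ge0$.

On the interval $I=[s_-,s_+]=[-1/W,\,1/W_-]$, every factor of

$$F(\xi;s)=\prod_{i\in\xi}(1+sa_i)=(1-s)^k\prod_{i=1}^N(1+sw_i)\tag{3}$$

is nonnegative. We write $F(s)$ when the sample is $\xi$, and $\xi-i$ for the sample without event $i$.

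We use two standard facts about Poisson processes [3]. The first is $\mathrm E\prod_i(1+f(x_i))=\exp\int f\,d\mu$ for bounded $f$. The second is the Mecke formula: if $f(\xi)$ is integrable, then

$$\mathrm E\sum_{i\in\xi}a_i\,f(\xi-i)=\Big(\int a\,d\mu\Big)\,\mathrm E f(\xi).\tag{4}$$

### 2.2 Frequentist approaches

**Barlow/Beeston (1993) and Chirkin (2013).** Barlow and Beeston [4] profile one nuisance parameter per dataset and bin. Chirkin [5] profiles one per MC event. In the form given in [1], his likelihood is

$$L_{\rm C}(\theta)=\frac{e^{-k-N}k^k}{k!}\cdot\frac1{F(\hat s)},\qquad \frac{k}{1-\hat s}=\sum_{i=1}^N\frac{w_i}{1+\hat sw_i}.\tag{5}$$

If $F$ has its maximum in the interior of $I$, then $\hat s$ is the maximizer. Profile likelihoods of this kind are calibrated asymptotically, and can undercover even at high statistics [6].

### 2.3 Probabilistic approaches

**Glüsenkamp (2018) and its relatives.** In [7] the Poisson mean is marginalized with a convolution of one gamma distribution per event. With the prior parameter set to zero, the result is $\mathrm P(Y_1+\dots+Y_N=k)$, where the $Y_i$ are independent geometric variables on $\{0,1,\dots\}$ with means $w_i\ge0$. Moment-matched variants are given in [8] and [1].

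We will need this formula with one pseudo event $Y_0$ of weight $v\ge0$, scaled by $1+v$:

$$L_v(\theta)=(1+v)\,\mathrm P(Y_0+\dots+Y_N=k)=\frac{h_k\big(\frac v{1+v},u_1,\dots,u_N\big)}{\prod_{i=1}^N(1+w_i)},\qquad u_i=\frac{w_i}{1+w_i}.\tag{6}$$

Here $h_k$ is the complete homogeneous symmetric polynomial, and $L_0$ is the formula of [7].

Pseudo events of the largest weight are used for empty bins in [1]. An extra extreme observation also appears in the intervals of Fay and Feuer [9] and in Gaffke's test [10], whose validity was proved in [11]. Those results concern tail probabilities rather than likelihood values.

**Chang et al. (2025).** For equal weights, [12] gives an unbiased estimator of $L_{\rm P}$. It is nonnegative when the MC livetime is at least that of the data.

### 2.4 Distribution-free approaches

**Betting.** For fixed $s\in I$ the product $F(s)$ is exact. Such products underlie tests of a bounded mean by betting [13], and their maximum over $s$ is the reciprocal of Owen's empirical likelihood ratio [14]. The best $s$ depends on the unknown distribution. Averaging over $s$ loses about $\frac12\ln n$ in the logarithm for $n$ events [15]. Worst-case optimal bets against composite alternatives are studied in [16]. In parametric exponential families, conditioning can avoid the logarithmic loss [17].

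**Zhu/Duchi (2026).** The work closest to our method is [18]. It proves that certain p-values for a nonnegative mean are valid, by bounding the rejection indicator with leave-one-out sums like the one in eq. (4). One of those p-values is built from the ratio of integrals $\Pi$ in eq. (8) below, with a different endpoint. The monotonicity of this ratio and the identities (11) also appear there.

The step we add is to combine the integral $Z$ of one hypothesis with the ratio $\Pi'$ of another. This produces a likelihood ratio between the two.

## 3 Exact ratio for equal weights

Suppose every MC event in the bin has weight $w>0$, and put $u=w/(1+w)$. If $\theta$ is true, then given $k+N$ the count $k$ is binomial with success probability $u$, whatever the unknown MC mean [19]. The ratio

$$\frac{\mathrm{Bin}(k;k+N,u')}{\mathrm{Bin}(k;k+N,u)}=\Big(\frac{w'}{w}\Big)^k\Big(\frac{1+w}{1+w'}\Big)^{k+N}\tag{7}$$

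is therefore exact. It is the common ratio of the likelihoods of [4], [5] and [7].

For unequal weights this argument fails. One would have to condition on the weights of the data events, and these are not observed.

## 4 Generalization to unequal weights

### 4.1 Construction

For any sample define

$$Z(\xi)=\int_{s_-}^{s_+}F(\xi;s)\,ds,\qquad \Pi(\xi)=\frac1{Z(\xi)}\int_0^{s_+}F(\xi;s)\,ds.\tag{8}$$

Let $\Pi'$ be defined in the same way from the weights and bounds at $\theta'$. The proposed ratio of $\theta'$ to $\theta$ in one bin is

$$\boxed{\,R(\theta':\theta)=1+\sum_{i\in\xi}a_i\,Z(\xi-i)\,\big[\Pi(\xi-i)-\Pi'(\xi-i)\big].\,}\tag{9}$$

The sum runs over both MC and data events, and the $k$ data terms are identical. All integrands are polynomials, so Gauss–Legendre quadrature with about $(k+N)/2$ nodes per integral is exact. Clearly $R(\theta:\theta)=1$.

**Theorem 1.** *Under (A) and (B), $R\ge0$ for every sample, and*

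$$\mathrm E R=1+\big(\lambda(\theta)-\lambda\big)\,\mathrm E\big[Z(\xi)\,(\Pi(\xi)-\Pi'(\xi))\big].\tag{10}$$

*In particular $R$ is exact for $\theta$. If $w\equiv W$ and $w'\equiv W'$, then $R$ equals eq. (7).*

*Proof.* For a measurable function $H$ of the sample with values in $[0,1]$, let $R_H$ be eq. (9) with $H$ in place of $\Pi'$. We have $Z(\xi)\le C^{|\xi|+1}$ for a constant $C$, so $Z$ is integrable. Eqs. (2) and (4) now give eq. (10), and show that every $R_H$ has mean one when $\theta$ is true.

The product rule gives $\partial_sF(\xi;s)=\sum_ia_iF(\xi-i;s)$. Integrating over $[0,s_+]$ and over $I$ yields

$$\sum_ia_iZ(\xi-i)\Pi(\xi-i)=F(s_+)-1,\qquad \sum_ia_iZ(\xi-i)=F(s_+)-F(s_-).\tag{11}$$

Hence, for any number $p$,

$$R_H=(1-p)F(s_+)+pF(s_-)+\sum_{i\in\xi}a_iZ(\xi-i)\,\big[p-H(\xi-i)\big].\tag{12}$$

Take $H=\Pi'$ and $p=\Pi'(\xi)$. Adding an event with $a_i'\ge0$ multiplies $F'$ by a factor that is at least one for $s>0$ and at most one for $s<0$. It therefore cannot decrease $\Pi'$. In the same way, an event with $a'_i\le0$ cannot increase $\Pi'$. By (B), every term of eq. (12) is nonnegative.

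The equal-weight case is treated in section 4.2. ∎

### 4.2 Equal weights and empty bins

For nonnegative weights define $L_*$ by

$$\frac1{L_*}=k\int_{-1/W}^1(1-s)^{k-1}\prod_{i=1}^N(1+sw_i)\,ds\quad(k\ge1),\qquad \frac1{L_*}=\prod_{i=1}^N(1+w_i)\quad(k=0).\tag{13}$$

Since $F(1)=0$ for $k\ge1$, the second identity in eq. (11) becomes

$$F(s_-)+\sum_{i=1}^Nw_iZ(\xi-i)=\frac1{L_*}.\tag{14}$$

Now let $w\equiv W$ and $w'\equiv W'$. The substitution $y=u(1-s)$, and its primed analogue, turn all integrals into beta integrals. They give $L_*=\mathrm{Bin}(k;k+N,u)$. They also show that $\Pi'(\xi)$ is the probability of more than $k$ successes in $k+N+1$ trials with success probability $u'$.

Let $X\sim\mathrm{Bin}(k+N,u')$. Then $\Pi'(\xi-i)$ equals $\mathrm P(X\ge k)$ for a data event and $\mathrm P(X>k)$ for an MC event. Put $p=\mathrm P(X\ge k)$ in eq. (12).

- The data terms vanish, and so does $(1-p)F(1)$.
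- Each MC bracket equals $\mathrm P(X=k)$.
- $F(s_-)$ vanishes unless $N=0$, and in that case $p=\mathrm P(X=k)$.

By eq. (14), $R=\mathrm P(X=k)/L_*$, which is eq. (7). This completes the proof of Theorem 1.

Bins without MC events need no separate strategy. For nonnegative weights and $N=0$, eq. (9) is eq. (7) evaluated at the bounds $W$ and $W'$.

### 4.3 Coverage

Let $\pi$ be a probability distribution on the parameter space, chosen before sampling, and let weights and bounds be measurable in the parameter. Define

$$\mathcal C_\alpha=\Big\{\theta:\ \int\prod_jR_j(\theta':\theta)\,\pi(d\theta')<\frac1\alpha\Big\}.\tag{15}$$

**Corollary.** *If (A) and (B) hold for all pairs of parameters, $\mathcal C_\alpha$ contains the true parameter with probability at least $1-\alpha$. This holds for any livetime and any number of bins, datasets and parameters.*

*Proof.* The bins are independent, so at the true $\theta$ the integral has mean one. Apply Markov's inequality. ∎

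An upper bound on the weights cannot be dispensed with, by the argument of Bahadur and Savage [20]. A data excess $\Delta$ is explained by adding intensity $\varepsilon$ at weight $\Delta/\varepsilon$, which leaves the sample unchanged with probability $e^{-\varepsilon}$. Without a bound, every valid statistic would thus have mean at most one under every excess.

## 5 Comparison with other ratios

### 5.1 Large counts

We scale both livetimes by $n$, so that $\xi$ has intensity $n\mu$. Inner products and norms refer to $L^2(\mu)$. We add one assumption.

- **(C)** $\theta'$ is true, $\lambda>0$, and the equation $\int\frac{a}{1+sa}\,d\mu=0$ has a solution $s_0$ in the interior of $I$.

This equation is the population version of eq. (5). For nonnegative weights it has an interior solution if $\lambda(\theta)\ge\lambda$, and also if the weight $W$ occurs with positive intensity. Put

$$g=\frac{a}{1+s_0a},\qquad \rho=\frac{\langle g,a'\rangle}{\|g\|\,\|a'\|}.\tag{16}$$

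By (B) and $\lambda>0$ we have $0<\rho\le1$. Equality holds exactly when $w'=(1-s_0)w/(1+s_0w)$ almost everywhere. So $\rho=1$ for equal weights, while $\rho<1$ for a change of normalization if the nonzero weights are not all equal.

**Theorem 2.** *Under (A)–(C), as $n\to\infty$,*

$$R(\theta':\theta)=\big(\rho+o_P(1)\big)\,\frac{L_{\rm C}(\theta')}{L_{\rm C}(\theta)}.\tag{17}$$

*The same holds if weights and bounds depend on $n$, provided they converge uniformly to limits that satisfy (A)–(C) and $\sqrt n\int a'_n\,d\mu$ stays bounded.*

The proof is in appendix A. The second statement covers an ordinary likelihood scan, in which both weight functions are within $O(n^{-1/2})$ of the true one. There $\rho=1$, so exactness costs nothing to leading order.

### 5.2 Optimality

We now show that the factor $\rho$ is forced by validity. Fix $\theta$, $\theta'$ and finitely many bins that satisfy (A)–(C), and let $R$ denote the product over these bins.

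In each bin with $\rho_j<1$, let $e_j$ be the normalized component of $g_j$ orthogonal to $a_j'$. For a real vector $h$, let $\mathrm P_{n,h}$ be the law with intensity $n(1+h_je_j/\sqrt n)\,\mu_j$ in these bins and $n\mu_j$ in the others. The parameter $\theta'$ is true under every $\mathrm P_{n,h}$.

**Theorem 3.** *In this setting, let $T_n$ be any statistics that are valid for $\theta$. They may combine the bins in any way and may be tailored to $\mu$. Then for every $M>1$,*

$$\inf_h\ \liminf_{n\to\infty}\ \mathrm E_{n,h}\min\Big(\frac{T_n}{R},M\Big)\le1,\tag{18}$$

*where the minimum is read as $M$ if $R=0$. In particular, $\inf_h\liminf_n\mathrm P_{n,h}(T_n\ge cR)\le1/c$ for every $c>1$.*

The proof is in appendix B. Thus no valid statistic can gain a constant factor on $R$ throughout a neighbourhood of the true intensities.

The proof also shows that the laws $\mathrm P_{n,h}$ are contiguous to $\mathrm P_{n,0}$, so eq. (17) holds under each of them. It follows that Chirkin's ratio is not valid if some $\rho_j<1$. The correction $\rho$ plays a role similar to the Jacobian factor in modified profile likelihoods [21].

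### 5.3 Bounded means

The construction also applies outside the MC setting. Let $X_1,\dots,X_n$ take values in $[0,1]$, and let $m,m'\in(0,1)$. Put $a_i=X_i-m$ and $I=[-1/(1-m),\,1/m]$, define the primed quantities from $m'$, and define $R$ by eq. (9).

**Theorem 4.** *$R$ is nonnegative, and it has mean one if the $X_i$ are independent with mean $m$.*

*Suppose instead that the $X_i$ are i.i.d. from a nondegenerate law $\mu$ with mean $m'$, and that the equation in (C) has an interior solution. Then*

$$R=\big(\rho+o_P(1)\big)\,\frac{\max_IF}{\max_{I'}F'},\qquad\text{and hence}\qquad \ln R=\max_{s\in I}\ln F(s)-O_P(1).$$

*Moreover, eq. (18) holds for all statistics that are valid under i.i.d. sampling with mean $m$, where $\mathrm P_{n,h}$ is now the product law of $(1+he/\sqrt n)\mu$.*

*Proof.* Independence gives $\mathrm E[a_if(\xi-i)]=0$, which replaces eq. (4).

For nonnegativity, note that $F'(\xi-i)$ and $F'(\xi-l)$ differ in one factor only. Comparing that factor for $s>0$ and $s<0$ shows that $X_i\ge X_l$ implies $\Pi'(\xi-i)\le\Pi'(\xi-l)$, as in [18]. Hence some $p\in[0,1]$ satisfies $a_i[p-\Pi'(\xi-i)]\ge0$ for all $i$, and eq. (12) applies.

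We have $\rho>0$ because $g$ is centered and strictly increasing in $X$. Appendices A and B cover i.i.d. sampling as well, and appendix A shows that $\max F'=O_P(1)$. ∎

So $R$ stays within a factor, bounded in probability, of the best constant bet in hindsight. An average of bets with a bounded density loses a factor of order $\sqrt n$, by eq. (A2). Unlike the bounds of [15], our statement needs a fixed $n$ and a specified alternative mean.

## 6 The Poisson-gamma mixture with one pseudo event

In this section all weights are nonnegative. The link to the mixture in eq. (6) is the following inequality, proved in appendix C.

**Lemma.** *If $0\le w_i\le W$ for all $i$, then $L_*\le L_W$.*

### 6.1 Situation 1: one re-weighted MC sample

**Theorem 5.** *Let $0\le w\le W$ and $w'\ge v$ for a fixed $v\ge0$. Then $L_v(\theta')/L_W(\theta)$, computed from a single MC sample, is valid for $\theta$.*

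*Proof.* Let $S=Y_0+\dots+Y_N$ be as in eq. (6), with weights $v,w'_1,\dots,w_N'$. A geometric variable with mean $w$ satisfies $\mathrm P(Y>l)=w\,\mathrm P(Y=l)$. Conditioning on $S-Y_i$ therefore gives

$$\mathrm P(S\ge k)-\mathrm P(S-Y_i>k)=(1+w_i')\,\mathrm P(S=k)\ge L_v(\theta').\tag{19}$$

This also holds for $i=0$, with $w_0'=v$.

In eq. (12) take $H(\xi)=\mathrm P(S>k)$ and $p=\mathrm P(S\ge k)$. The data terms and $(1-p)F(1)$ vanish. By eq. (19), $p$ and every MC bracket are at least $L_v(\theta')$. Eq. (14) and the Lemma then give

$$R_H\ge\frac{L_v(\theta')}{L_*(\theta)}\ge\frac{L_v(\theta')}{L_W(\theta)}.$$

The left side has mean one when $\theta$ is true. ∎

For equal weights, with $v=w'$ and $W=w$, this ratio is again eq. (7). In general it is conservative, but it can be computed with the existing recursion of [7].

### 6.2 Situation 2: a new MC sample for every parameter

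Under re-simulation the computed likelihood fluctuates. In [1] these fluctuations are studied numerically, and absolute likelihood values are proposed as a check on the MC statistics. We can bound the downward fluctuations.

Fix $\theta$ and the data counts. Let the simulation run continuously, so that MC events arrive as a Poisson process in the livetime $\tau$. At livetime $\tau$, a bin has intensity $\tau\nu$, weights $w/\tau$ and bound $W/\tau$. Write $L_*^{(\tau)}$ and $L_W^{(\tau)}$ for the products over all bins, computed with these weights and bounds.

**Theorem 6.** *Let $0\le w\le W$ in each bin. For all data counts and every $\tau>0$,*

$$\mathrm E\,\frac{L_{\rm P}}{L_W^{(\tau)}}\le\mathrm E\,\frac{L_{\rm P}}{L_*^{(\tau)}}=\prod_j\mathrm P\Big(\mathrm{Poisson}\big(\lambda_j(\theta)(1+\tau/W_j)\big)\ge k_j\Big)\le1.\tag{20}$$

*Moreover, with probability at least $1-\alpha$,*

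$$L_W^{(\tau)}\ge L_*^{(\tau)}\ge\alpha L_{\rm P}\quad\text{for all }\tau>0.\tag{21}$$

*Proof.* Consider one bin and write $\lambda$ for $\lambda(\theta)$. We have $\mathrm E\prod_i(1+sw_i/\tau)=e^{s\lambda}$. For $k=0$ the factor in eq. (20) is therefore one. For $k\ge1$, the substitution $y=\lambda(1-s)$ in eq. (13) gives

$$\int_0^{\lambda(1+\tau/W)}\frac{y^{k-1}e^{-y}}{(k-1)!}\,dy,$$

which is the stated Poisson tail. Independence of the bins and the Lemma prove eq. (20).

Let $\sigma<\tau$, and condition on the samples at livetimes $\ge\tau$. The sample at $\sigma$ then keeps each event of the sample at $\tau$ independently with probability $\sigma/\tau$. So the conditional mean of $\prod(1+sw_i/\sigma)$ over the smaller sample is $\prod(1+sw_i/\tau)$ over the larger one.

The integration range $[-\sigma/W,1]$ lies inside $[-\tau/W,1]$, where the latter product is nonnegative. Hence $L_{\rm P}/L_*^{(\tau)}$ is a nonnegative supermartingale as $\tau$ decreases, with mean at most one. By the maximal inequality, it exceeds $1/\alpha$ somewhere on a given finite set of livetimes with probability at most $\alpha$. Exhausting the rationals and using right-continuity in $\tau$ gives eq. (21). ∎

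The bound does not depend on the number of bins. It also gives a valid ratio under re-simulation. Let $q$ be any probability distribution for the counts, computed from an independent simulation at $\theta'$. Summing eq. (20) against $\mathrm E\,q$ shows that $q/L_W^{(\tau)}$ is valid for $\theta$.

The pseudo event cannot be made lighter in eq. (20). Take one bin with $\tau=1$, $k=1$ and $w\equiv W$. Let $0<v<W$, $r=\frac{v(1+W)}{W(1+v)}<1$, and $K\sim\mathrm{Poisson}(\kappa)$ with $\kappa=\lambda(1+1/W)$. Then

$$\mathrm E\,\frac{L_{\rm P}}{L_v}=\kappa\,\mathrm E\frac1{K+r}=1+\frac{1-r}{\kappa}+O(\kappa^{-2}),$$

which exceeds one for large $\lambda$.

### 6.3 Overview

| Ratio | Weights | Finite-sample property |
|---|---|---|
| Eq. (7) | equal | exact |
| $L_{\rm C}(\theta')/L_{\rm C}(\theta)$ | unequal | not valid in general |
| $L_v(\theta')/L_W(\theta)$ | nonnegative, bounded | valid |
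| $R(\theta':\theta)$ | bounded, no sign flips | exact |

## 7 Conclusion

The ratio on which the modified Poisson likelihoods agree for equal weights extends exactly to bounded unequal weights. For large counts the extension is Chirkin's ratio times a correlation coefficient, and no valid statistic can avoid that coefficient. When a finite-sample guarantee is wanted, the results suggest the following.

1. For a re-weighted simulation, use eq. (9) and the region in eq. (15).
2. For re-simulation with nonnegative weights, use $L_*$ or $L_W$ for the hypothesis under test.

The guarantees have limits. The bounds on the weights must be fixed in advance, and our proofs do not allow them to be replaced by the largest observed weight. Exactness does not imply a $\chi^2$ distribution, and the Markov threshold in eq. (15) is conservative. Optimality is proved only for large counts in a fixed number of bins. We have not studied the power of $R$ in sparsely filled histograms, where it will depend on how tight the bounds are.

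## Appendix A: Derivation of the large-count limit

The argument applies both to Poisson sampling with intensity $n\mu$ and to $n$ i.i.d. draws from $\mu$.

**Typical samples.** At each interior $s$, the quantity $n^{-1}\partial_s\ln F(s)$ converges in probability to $\int a/(1+sa)\,d\mu$. This limit is strictly decreasing and vanishes at $s_0$. Since $\ln F$ is concave, its maximizer satisfies $\hat s\to s_0$ in probability. In the same way $\hat s'\to0$. Put

$$\hat g_i=\frac{a_i}{1+\hat sa_i},\qquad V=\sum_i\hat g_i^2,$$

and define $V'$ likewise. By the law of large numbers,

$$V/n\to\|g\|^2,\qquad V'/n\to\|a'\|^2,\qquad n^{-1}\sum_i\hat g_ia_i'\to\langle g,a'\rangle.$$

Also $\partial_s\ln F'(0)=\sum_ia_i'=O_P(\sqrt n)$, so $z=\hat s'\sqrt{V'}=O_P(1)$. All of this remains true for $n$-dependent weights as in Theorem 2.

Outside an event of arbitrarily small probability, we may therefore assume the following for a constant $C$:

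- $|\xi|\le Cn$ and $|z|\le C$;
- $\sum a_i^2\ge n/C$ and $\sum a_i'^2\ge n/C$;
- both maximizers lie at distance at least $1/C$ from the endpoints.

The remaining estimates are deterministic and uniform in $i$.

**Laplace approximation.** Near $\hat s$ the factors $1+sa_i$ are bounded away from zero. At $\hat s$, the function $\ln F(\xi-i;s)$ has first derivative $-\hat g_i=O(1)$ and second derivative $-V+O(1)$. Its third derivative is $O(n)$ nearby. Hence, locally uniformly in $y$,

$$\frac{F(\xi-i;\,\hat s+y/\sqrt V)}{F(\xi-i;\,\hat s)}\to e^{-y^2/2}.\tag{A1}$$

The factors $1+sa_i$ are bounded above on all of $I$. So the second derivative is at most $-cn$ throughout the interior, for some $c>0$, and the left side of eq. (A1) is dominated by a fixed Gaussian function. The same statements hold with no event removed, and for $F'$. We obtain

$$Z(\xi)\sim F(\hat s)\sqrt{2\pi/V},\qquad a_iZ(\xi-i)=\hat g_i\,F(\hat s)\sqrt{2\pi/V}\,(1+o(1)).\tag{A2}$$

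We also obtain $F(s_\pm)=o(F(\hat s))$. Since $F'(0)=1$, we have $F'(\hat s')\sim e^{z^2/2}$, which is bounded.

**The differences of $\Pi'$.** Let $\mathrm E_i$ and $\mathrm{Cov}_i$ refer to the density on $I'$ proportional to $F'(\xi-i;s)$. From $F'(\xi;s)=(1+sa_i')F'(\xi-i;s)$ we get the identity

$$\Pi'(\xi)-\Pi'(\xi-i)=\frac{a_i'\,\mathrm{Cov}_i(s,\mathbf 1_{s>0})}{1+a_i'\,\mathrm E_is}.$$

Write $s=(y+z)/\sqrt{V'}$. By eq. (A1) and dominated convergence, $\mathrm E_is\to0$ and $\mathrm{Cov}_i(s,\mathbf 1_{s>0})\sim e^{-z^2/2}/\sqrt{2\pi V'}$. Therefore

$$\Pi'(\xi)-\Pi'(\xi-i)=\frac{a_i'\,(1+o(1))}{\sqrt{2\pi V'}\;F'(\hat s')}.\tag{A3}$$

**Summation.** Insert eqs. (A2) and (A3) into eq. (12) with $p=\Pi'(\xi)$. Since $\sum_i|\hat g_ia_i'|=O(n)$,

$$R=\frac{F(\hat s)}{F'(\hat s')}\left[\frac{\sum_i\hat g_ia_i'}{\sqrt{VV'}}+o(1)\right].\tag{A4}$$

The bracket tends to $\rho$ in probability. By eq. (5), the prefactor is Chirkin's ratio. This proves Theorem 2. ∎

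## Appendix B: Derivation of the optimality bound

We first treat one bin with $\rho<1$, under either sampling scheme. Define

$$e_1=\frac{a'}{\|a'\|},\qquad f_1=\frac g{\|g\|}=\rho e_1+\sqrt{1-\rho^2}\,e,\qquad f=-\sqrt{1-\rho^2}\,e_1+\rho e.$$

Then $(e_1,e)$ and $(f_1,f)$ are orthonormal bases of the same plane. Every function $\varphi$ in this plane is bounded and has $\int\varphi\,d\mu=0$.

Put $G_n(\varphi)=n^{-1/2}\sum_i\varphi(x_i)$, $A_n=G_n(e)$ and $B_n=G_n(f)$. Under $\mathrm P_{n,0}$, the pair $(A_n,B_n)$ converges in law to standard normal variables $(A,B)$ with correlation $\rho$.

**Expansion of $R$.** Second-order Taylor expansions at $s_0$ and at $0$ give

$$\ln\frac{F(\hat s)}{F(s_0)}=\tfrac12G_n(f_1)^2+o_P(1),\qquad \ln F'(\hat s')=\tfrac12G_n(e_1)^2+o_P(1).$$

Since $G_n$ is linear, $G_n(e_1)^2+A_n^2=G_n(f_1)^2+B_n^2$. Eq. (A4) becomes

$$R=\rho\,F(s_0)\exp\big[\tfrac12(A_n^2-B_n^2)+o_P(1)\big].\tag{B1}$$

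**Laws under which $\theta$ is true.** Let $\mathrm Q_{n,h}$ be the law obtained by replacing $\mu$ with

$$\tilde\mu=\frac{1+hf/\sqrt n}{1+s_0a}\,\mu,$$

which is a positive measure for large $n$. We have $\int a\,d\tilde\mu=\int g\,(1+hf/\sqrt n)\,d\mu=0$, so $\theta$ is true under $\mathrm Q_{n,h}$.

Since $1/(1+s_0a)=1-s_0g$, the measures $\tilde\mu$ and $\mu$ have the same total mass. Under both sampling schemes it follows that

$$\frac{d\mathrm Q_{n,h}}{d\mathrm P_{n,0}}=\frac{\prod_i(1+hf(x_i)/\sqrt n)}{F(s_0)}=\frac{e^{hB_n-h^2/2+o_P(1)}}{F(s_0)},\qquad \frac{d\mathrm P_{n,h}}{d\mathrm P_{n,0}}=e^{hA_n-h^2/2+o_P(1)}.$$

**Passage to the limit.** Let $\psi_n=\min(T_n/R,M)$. Choose a subsequence along which $(\psi_n,A_n,B_n)$ converges in law under $\mathrm P_{n,0}$ to $(\psi,A,B)$.

By validity, $\psi_nR$ has mean at most one under $\mathrm Q_{n,h}$. Eq. (B1) and Fatou's lemma give

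$$\mathrm E\big[\psi\,\rho\,e^{A^2/2}\,e^{-(B-h)^2/2}\big]\le1\quad\text{for all }h.\tag{B2}$$

The densities $d\mathrm P_{n,h}/d\mathrm P_{n,0}$ converge in law to a variable of mean one. They are therefore uniformly integrable, and along the subsequence

$$\mathrm E_{n,h}\psi_n\to\beta(h):=\mathrm E\big[\psi\,e^{A^2/2}\,e^{-(A-h)^2/2}\big].$$

It remains to show that $\inf_h\beta(h)\le1$.

**Averaging over $h$.** Let $\sigma>1/\rho$. Let $\mathrm E_\sigma$ denote expectation after re-weighting by $\sigma^{-1}e^{A^2/2-A^2/(2\sigma^2)}$. Under this probability law $A\sim\mathcal N(0,\sigma^2)$, and $B/\rho-A$ is an independent centered normal variable of variance $\rho^{-2}-1$.

Averaging $\beta(h)$ over $h\sim\mathcal N(0,\sigma^2-1)$ gives $\mathrm E_\sigma\psi$. Averaging eq. (B2) over $h\sim\mathcal N(0,\rho^2\sigma^2-1)$ gives

$$\mathrm E_\sigma\big[\psi\,e^{D}\big]\le1,\qquad D=\frac{A^2-B^2/\rho^2}{2\sigma^2}.$$

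As $\sigma\to\infty$, $D$ tends to zero in probability under these laws. Hence

$$\inf_h\beta(h)\le\mathrm E_\sigma\psi\le1+M\,\mathrm E_\sigma(1-e^D)_+\to1.$$

**Several bins.** The pairs $(A_j,B_j)$ are independent, so all densities and Gaussian factors above become products over bins. We average each $h_j$ separately with a common $\sigma>\max_j1/\rho_j$, and $D$ becomes a finite sum that again tends to zero. In a bin with $\rho_j=1$ we have $f_1=e_1$ and $R_j/F_j(s_0)\to1$. There we use $\tilde\mu=\mu/(1+s_0a)$, and the bin contributes the factor one.

This proves eq. (18). The last statement of Theorem 3 follows from Markov's inequality with $M=c$. ∎

## Appendix C: Derivation of the pseudo-event inequality

For $k=0$ we have $L_*=L_W$, so let $k\ge1$. Put $U=W/(1+W)$ and $r_i=u_i/U\in[0,1]$. The substitution $y=U(1-s)$ gives $1+sw_i=(1+w_i)(1-yr_i)$. After cancelling the common factor $U^{-k}\prod_i(1+w_i)$, the claim $1/L_W\le1/L_*$ reads

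$$\frac1{h_k(1,r_1,\dots,r_N)}\le k\int_0^1y^{k-1}\prod_{i=1}^N(1-yr_i)\,dy.\tag{C1}$$

If $l$ of the $r_i$ equal one and the others vanish, both sides equal $1/\binom{k+l}{k}$. The right side is affine in each $r_i$. It therefore suffices to show that the left side lies below its chord in each variable separately.

Fix $r_2,\dots,r_N$ and put $c_l=h_l(1,r_2,\dots,r_N)$. This positive sequence is a convolution of geometric sequences, so it is log-concave. Let

$$\Gamma(r)=h_k(1,r,r_2,\dots,r_N)=\sum_{l=0}^kc_{k-l}\,r^l.$$

The numbers $p_l=c_{k-l}/\Gamma(1)$ form a log-concave distribution on $\{0,\dots,k\}$, so its hazard rate is nondecreasing. A variable $J$ with this distribution thus satisfies $\mathrm P(J\ge l)\le(1-p_0)^l$. In other words, $J$ is stochastically smaller than a geometric variable with the same mass at zero. For $0\le r\le1$ this gives

$$\frac{\Gamma(r)}{\Gamma(1)}=\mathrm E\,r^J\ge\frac{p_0}{1-(1-p_0)r}.$$

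Since $p_0=\Gamma(0)/\Gamma(1)$, this is the chord inequality

$$\frac1{\Gamma(r)}\le\frac{1-r}{\Gamma(0)}+\frac r{\Gamma(1)}.$$

Applying it to each variable in turn proves eq. (C1). ∎
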